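\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\cost}{cost}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\NPPP}{\ensuremath{\mathsf{NP}^{\mathsf{PP}}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\netlearn}{\textsc{Network Learning}}
\newcommand{\netlearnopt}{\textsc{Opt Network Learning}}

\title{Optimal Truth Learning in a Social Network is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
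In sequential learning on a network, each agent guesses a hidden bit from a noisy private signal and the earlier guesses of its neighbors. \'Uradn\'ik, Wang and Gao showed that it is \NP-hard to decide whether some ordering of the agents makes an expected fraction $1-\eps$ of the guesses correct, and conjectured that the problem is not in \NP. We determine its exact complexity. It is \PSPACE-complete for Bayesian agents and \NPPP-complete for agents who use majority vote. Both results hold on directed acyclic graphs, for every fixed rational signal accuracy $p\in(\frac12,1)$ and every fixed rational $\eps\in(0,1-p)$. We also extend hardness of approximation to both rules and all accuracies.
\end{abstract}

\section{Introduction}

People who must act on noisy evidence often look at what their acquaintances have already done. Whether this helps depends on who acts when. A few early mistakes can be copied by a whole population of rational agents~\cite{Ban92,BHW92}, while an agent who waits for many independent opinions is almost surely right~\cite{Sgr02}. A planner who controls the order of decisions can therefore change how much a society learns. We ask how hard the planner's problem is.

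\paragraph{Our Model.}
We use the model of \'Uradn\'ik, Wang and Gao~\cite{UWG25}, which builds on~\cite{BAST20,ASS21,LCLG24}. The agents are the vertices of a directed graph. Each has a private signal that equals a binary ground truth with probability $p$. They announce predictions one at a time, and each sees the predictions of its earlier in-neighbors. An agent combines this information either by Bayesian inference or by majority vote. The \netlearn{} problem asks whether some ordering makes the expected fraction of correct predictions at least $1-\eps$.

\paragraph{Our Results.}
The main theorems of~\cite{UWG25} state that \netlearn{} is \NP-hard under both rules. There, $\eps$ depends on the instance and $p$ tends to $1$. For Bayesian agents, $p$ may instead be fixed above $\sqrt{7/8}$, and in that range approximation is hard as well. The authors leave membership in \NP{} open and conjecture that it fails. We know of no stronger bounds, and the recent account in~\cite{GXG26} also reports \NP-hardness. We prove the following for every fixed rational $p\in(\frac12,1)$ and $\eps\in(0,1-p)$.
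\begin{enumerate}
\item For Bayesian agents, \netlearn{} is \PSPACE-complete, even on acyclic graphs. On general directed graphs, finding an optimal ordering is also \PSPACE-hard (Theorem~\ref{thm:bayes}).
\item For majority vote, \netlearn{} is \NPPP-complete, even on acyclic graphs (Theorem~\ref{thm:maj}).
\item Under both rules, the optimum is \NP-hard to approximate within some constant factor that depends on $p$ (Theorem~\ref{thm:apx}).
\end{enumerate}
Completeness is under polynomial-time many-one reductions. For Bayesian agents, the conjecture of~\cite{UWG25} is thus equivalent to $\NP\ne\PSPACE$. Under either rule, the problem lies outside the polynomial hierarchy unless the hierarchy collapses; for majority vote this uses Toda's theorem~\cite{Tod91}. The range of $\eps$ cannot be enlarged, because on an acyclic graph a reversed topological ordering always achieves the fraction $p$.

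\paragraph{Related Literature.}
The closest work in technique is that of H\k{a}z\l{}a, Jadbabaie, Mossel and Rahimian~\cite{HJMR19}. They prove that computing one agent's action after a given history of repeated Bayesian opinion exchange is \PSPACE-hard. We borrow their idea of simulating quantifiers by observers who see fewer and fewer blocks of variables, conditioned on a rare observation. Their theorem does not apply here. It uses several signal distributions and a prescribed schedule, and the rare observation is part of the input. In our problem the signals are identically distributed, the objective averages over all agents and all observations, and an ordering can disable edges of the construction.

Our majority reduction starts from \textsc{E-Majsat}, which Littman, Goldsmith and Mundhenk~\cite{LGM98} introduced to study probabilistic planning. The class \NPPP{} also captures the selection of observations in graphical models~\cite{KG09}. Lu, Chong, Lu and Gao~\cite{LCLG24} give conditions under which undirected networks have good orderings, and Guo, Xiong and Gao~\cite{GXG26} study random orderings. The stars that we use as accurate sources are the ``guinea pig'' construction of~\cite{Sgr02,LCLG24}.

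\section{Problem Statement}\label{sec:problem}

We write the two states as $+$ and $-$.

\begin{definition}[Social network~\cite{UWG25}]
A \emph{social network} $(G,q,p)$ consists of a directed graph $G$ on $n$ agents, a prior $q=\Pr[\theta=+]\in(0,1)$ for the ground truth $\theta$, and an accuracy $p\in(\frac12,1)$. Given $\theta$, the private signals $s_v$ are independent, and each equals $\theta$ with probability $p$.
\end{definition}

Under an ordering $\sigma$ of the agents, $v$ \emph{sees} $u$ if $uv$ is an edge and $u$ precedes $v$. The \emph{inputs} of $v$ are $s_v$ and the announcements $a_u$ of the agents it sees. Under the \emph{Bayesian rule} $\mu^B$, the network and $\sigma$ are common knowledge, and $v$ announces the state that is more likely given its inputs, breaking ties by a fair coin. Under the \emph{majority rule} $\mu^M$, it announces the majority of its inputs, breaking ties by $s_v$.

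It is convenient to count mistakes. Let
\[
\err_\sigma(v)=\Pr[a_v\ne\theta],\qquad \Err(G,\sigma)=\sum_v\err_\sigma(v),\qquad \Err^*(G)=\min_\sigma\Err(G,\sigma).
\]
The \emph{learning rate} (LR) of $\sigma$ is $1-\Err(G,\sigma)/n$.

\begin{definition}[\cite{UWG25}]
Fix one of the two rules. \netlearn{} asks whether some ordering has LR at least $1-\eps$, that is, whether $\Err^*(G)\le\eps n$. \netlearnopt{} asks for an ordering of maximum LR. The numbers $p,q,\eps$ are rational.
\end{definition}

In all reductions $q=\frac12$ and $p$ is fixed. We write $P_+$ and $P_-$ for probabilities conditioned on $\theta$. Both rules commute with flipping all signs, so $\err_\sigma(v)=P_+(a_v=-)=P_-(a_v=+)$. Under $\mu^B$,
\begin{equation}\label{eq:risk}
\err_\sigma(v)=\tfrac12\sum_\omega\min\{P_+(\omega),P_-(\omega)\},
\end{equation}
where $\omega$ ranges over the values of the inputs of $v$. No other use of these inputs has a smaller error, and hiding some of them cannot decrease the error.

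\paragraph{Stars.}
A \emph{$k$-star} is a \emph{center} with $2k$ in-neighbors, its \emph{leaves}, which have no other edges. Let $f(k)$ be the probability that the majority of $2k+1$ signals is wrong, and put
\[
\rho=4p(1-p)<1,\qquad \kappa=f(0)-f(1)=p(1-p)(2p-1)>0 .
\]
The next two lemmas hold under both rules and are proved in Appendix~\ref{app}. The second lets us replace any threshold on the total error by the fixed threshold $\eps$.

\begin{lemma}[Star LR]\label{lem:star}
We have $\frac34\rho f(k)\le f(k+1)\le\rho f(k)$ for all $k\ge0$. The center of a $k$-star has error $f(k)$ if it sees all its leaves, and at least $f(k)/\rho$ otherwise.
\end{lemma}

\begin{lemma}[Padding]\label{lem:pad}
Fix a rational $\eps\in(0,1-p)$. Given a graph $G$ on $n$ vertices and rationals $t\in[0,n]$ and $\gamma\in(0,\frac12)$, one can add a disjoint acyclic graph to $G$ in polynomial time so that the resulting graph $G'$, on $n'$ vertices, satisfies
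\[
\bigl|(\Err^*(G')-\eps n')-(\Err^*(G)-t)\bigr|\le\gamma .
\]
\end{lemma}

\paragraph{Weights.}
In Sections~\ref{sec:bayes} and~\ref{sec:maj}, $N$ denotes the number of agents in the construction, before padding, that are not leaves of stars. Put $\tau=4^{-N^2}$. For a positive multiple $w$ of $\frac12$, a \emph{star of weight $w$} is the $k$-star with the least $k$ such that $f(k)\le\tau^w$. We write $e_w$ for this $f(k)$. By Lemma~\ref{lem:star}, $k=O(wN^2)$ and
\[
\tfrac34\rho\,\tau^w\le e_w\le\tau^w .
\]
Edges from a star, and announcements of a star, are those of its center.

We write $a\lesssim b$ for $a\le2^{O(N)}b$, and $a\approx b$ if $a\lesssim b\lesssim a$. Hidden constants depend only on $p$. Since $\tau^{1/2}=2^{-N^2}$, the bound $a\lesssim\tau^{1/2}b$ implies $a=o(b/N)$. We assume that $N$ is large, as instances of bounded size can be solved directly.

\section{Proof of PSPACE-completeness for the Bayesian Model}\label{sec:bayes}

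\begin{theorem}\label{thm:bayes}
\netlearn{} with the rule $\mu^B$ is in \PSPACE. For $q=\frac12$ and every fixed rational $p\in(\frac12,1)$ and $\eps\in(0,1-p)$, it is \PSPACE-hard, even on acyclic graphs. For the same $q$ and $p$, \netlearnopt{} is \PSPACE-hard on general directed graphs.
\end{theorem}

\subsection{Proof Idea}

We reduce from the truth of quantified Boolean formulas, viewed as a game. Stars of different weights turn Bayesian inference into a search for the cheapest explanation of what an agent sees. We build a chain of agents, each of which nearly always copies its predecessor. The exception occurs when an agent sees a winning position of the game. The last agent therefore improves on its predecessor exactly when the formula is true.

Two difficulties remain. First, an optimal ordering might not run the chain as intended. We choose the weights so that an agent who acts too early loses more than all its descendants can gain. Second, the improvement at the end of the chain is much smaller than the precision to which we can estimate the total error. We amplify it by comparing two copies of the chain, one of them without its last agent. An arbitrarily small advantage of one copy breaks a tie for an agent who sees both, and this has an effect that we can compute.

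\subsection{Graph Construction \& Notation}

Let $\Phi=\exists\xi_1\forall\xi_2\cdots\exists\xi_{m-2}\,\psi$, where $m\ge3$ is odd and $\psi$ is in CNF. Deciding whether $\Phi$ is true is \PSPACE-complete~\cite{SM73}. We encode it by a game on independent sets, in the spirit of Schaefer~\cite{Sch78}.

Let $V_j=\{\xi_j,\lnot\xi_j\}$ for $j\le m-2$. Let $V_{m-1}$ be the set of clauses, and let $V_m$ be the set of pairs $(C,\ell)$ with $\ell$ a literal of the clause $C$. Make each $V_j$ a clique, and join $(C,\ell)$ to the negation of $\ell$ and to every clause other than $C$.

A \emph{position of length $i$} is an independent set consisting of one vertex from each of $V_1,\dots,V_i$. It is \emph{winning} if it extends to a position of length $i+1$ that is not winning. Thus no position of length $m$ is winning, and a position of length $m-1$ is winning exactly when its assignment satisfies its clause. Unwinding the definition shows that the empty position is winning if and only if $\Phi$ is true.

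\begin{definition}[Token graph]
Let $R=10m^2$. The undirected graph $H=(V_H,E_H)$ extends the graph above by disjoint sets of new vertices $T_0,\dots,T_m$ and $B_0,\dots,B_{m-1}$, where
\[
|T_i|=4m-2i,\qquad |B_j|=R-12m+4j+1 .
\]
Each vertex of $B_j$ is joined to every vertex outside $U_j=B_j\cup T_j\cup T_{j+1}\cup V_1\cup\dots\cup V_{j+1}$. We put $S_i=T_i\cup V_1\cup\dots\cup V_i$.
\end{definition}

Since $m\ge3$, the graph $H$ has no isolated vertices.

\begin{lemma}\label{lem:sizes}
Let $X$ be independent in $H$ and let $0\le i<m$. Then $|X|+|X\cap S_i|\le R$, with equality if and only if $X=B_i\cup T_i\cup T_{i+1}\cup Q$ for a position $Q$ of length $i+1$. The independence number $\alpha$ of $H$ satisfies $R-4m\le\alpha\le R-3m-1$.
\end{lemma}

\begin{proof}
We always have $|X\cap S_i|\le|T_i|+i=4m-i$. If $X$ meets no $B_j$, then $|X|\le4m(m+1)+m<R-4m$, and the inequality is strict. If $X$ meets $B_j$, then $X\subseteq U_j$, so
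\[
|X|\le|B_j|+|T_j|+|T_{j+1}|+j+1=R-4m+j .
\]
If $j>i$, then $X$ misses $T_i$, and the sum is at most $R-4m+j+i<R$. If $j\le i$, the sum is at most $R-(i-j)$, and it equals $R$ exactly for the stated sets. The bounds on $|X|$ give $\alpha\le R-3m-1$. The stated sets for $i=0$ have size $R-4m$.
\end{proof}

Set
\[
Z=2|V_H|,\qquad W=3m+|V_H|+Z|E_H|-R+\tfrac12 .
\]
Then $Z\ge2\alpha\ge R$ and $W\ge(|E_H|-1)Z\ge2Z+3$.

\begin{definition}[Game network]
The \emph{game network} consists of
\begin{enumerate}
\item a star of weight $1$, called a \emph{token}, for each vertex of $H$;
\item a \emph{checker} for each edge of $H$, whose in-neighbors are the tokens of the two endpoints and two private stars of weight $Z$;
\item a star $c$ of weight $W$ and a star $u$ of weight $3m$;
\item a \emph{hub} $v_m$, whose in-neighbors are $c$, $u$ and all checkers;
\item \emph{chain agents} $v_{m-1},\dots,v_0$, where the in-neighbors of $v_i$ are $v_{i+1}$, $c$ and the tokens of $S_i$.
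\end{enumerate}
\end{definition}

\begin{definition}[Formula graph]
The \emph{body} consists of two disjoint game networks, with $v_0$ deleted from the second. Its \emph{outputs} are $r_1$, the agent $v_0$ of the first network, and $r_2$, the agent $v_1$ of the second. The graph $G_\Phi$ consists of the body and five \emph{tail} agents $d,x,z,z_1,z_2$. The agent $d$ has no in-neighbors. The in-neighbors of $x$ are $r_1,r_2,d$, and those of $z$ are $r_1,r_2,x$. The only in-neighbor of $z_1$ and of $z_2$ is $z$. The graph $G_\Phi^+$ is $G_\Phi$ with an additional edge from $z$ to $x$.
\end{definition}

Both graphs have polynomial size, and $G_\Phi$ is acyclic. An ordering is \emph{regular} if every body agent sees all its in-neighbors. The body behaves in the same way under all regular orderings, and we write $\err(v)$ for the resulting error of a body agent $v$.

\subsection{Gadget Learning Rates}

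We analyze one game network under a regular ordering.

\begin{lemma}[Checker LR]\label{lem:checker}
A checker follows its private stars if they agree. Otherwise it follows its tokens if they agree, and its own signal if they do not. Its error is $\lesssim\tau^{Z+1}$. Hiding any one in-neighbor from it raises its error by $\gtrsim\tau^{2Z+2}$.
\end{lemma}

\begin{proof}
The five inputs are independent given $\theta$, and opposite announcements by two stars of equal weight cancel exactly in the likelihood ratio. Two agreeing private stars outweigh all other inputs, and two agreeing tokens outweigh the signal. This gives the rule. A mistake requires two wrong private stars, or one wrong private star and a wrong token, which bounds the error.

The rule depends on each of the four in-neighbors. So for each of them there are input vectors $\omega,\omega'$ that differ only at that in-neighbor and lead to opposite announcements. Every input vector has probability $\gtrsim\tau^{2Z+2}$ in both states, and favors the announced state by a factor of at least $p/(1-p)$. Hiding the in-neighbor merges $\omega$ with $\omega'$, which raises~\eqref{eq:risk} by
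\[
\tfrac12\min\bigl\{|P_+(\omega)-P_-(\omega)|,\ |P_+(\omega')-P_-(\omega')|\bigr\}\gtrsim\tau^{2Z+2}.
\]
Merging the other pairs cannot lower~\eqref{eq:risk}.
\end{proof}

A \emph{scenario} specifies the announcements of all stars and the signals of all checkers. Its \emph{cost} in state $\theta$ is the total weight of the stars that announce $-\theta$. For a nonempty set $F$ of scenarios, let $\cost_\theta(F)$ be the least cost of a member. There are at most $2^N$ scenarios, so $P_\theta(F)\approx\tau^{\cost_\theta(F)}$. We use two consequences.
\begin{itemize}
\item[(C1)] Suppose that the announcements seen by an agent take given values exactly on $F$, and that $\cost_+(F)\ne\cost_-(F)$. The costs then differ by at least $\frac12$. So on $F$ the agent announces the state of lower cost, whatever its signal.
\item[(C2)] If the announcements seen by an agent are constant on $F$, then by~\eqref{eq:risk} its error is $\gtrsim\tau^{\max\{\cost_+(F),\,\cost_-(F)\}}$.
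\end{itemize}

By symmetry, it suffices to describe what happens when $a_c=-$. The \emph{negative set} of a scenario is the set of vertices of $H$ whose tokens announce $-$. Let $A$ be the event that $a_c=-$, $a_u=+$, and all checkers announce $+$. Let $A'$ be the same event with $a_u=-$ instead. Let $A_X$ be the part of $A$ on which the negative set is $X$.

Let $e(X)$ count the edges of $H$ inside $X$. To announce $+$, a checker needs two positive private stars if both its tokens are negative. Otherwise one is necessary, and with a positive signal one is sufficient. Hence
\begin{equation}\label{eq:cost}
\cost_+(A_X)=W+|X|,\qquad
\cost_-(A_X)=W+R-\tfrac12-|X|+Z\,e(X).
\end{equation}
The second expression is minimized by a maximum independent set. By Lemma~\ref{lem:sizes},
\begin{equation}\label{eq:A}
\begin{aligned}
\cost_+(A)&=W, & W+3m+\tfrac12\le\cost_-(A)&<W+4m,\\
\cost_+(A')&=W+3m, & \cost_-(A')=\cost_-(A)-3m&<W+m .
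\end{aligned}
\end{equation}

\begin{lemma}[Hub]\label{lem:hub}
When $a_c=-$, the hub announces $+$ exactly on $A$.
\end{lemma}

\begin{proof}
By (C1) and~\eqref{eq:A}, it announces $+$ on $A$ and $-$ on $A'$. In any other observation $F$ with $a_c=-$, some checker announces $-$, so $\cost_+(F)\ge W+Z$. We can produce this observation by making all tokens positive, giving each positive checker one positive private star, and giving each negative checker none. Therefore
\begin{equation}\label{eq:fail}
\cost_-(F)\le3m+|V_H|+Z(|E_H|-1)=W+R-\tfrac12-Z<W,
\end{equation}
and the hub announces $-$.
\end{proof}

Call a set $X\subseteq V_H$ \emph{alive at $i$} if there is no $j$ with $i\le j<m$ such that $X\cap S_j=T_j\cup Q$ for a winning position $Q$ of length $j$.

\begin{lemma}[Chain]\label{lem:chain}
Let $0\le i\le m$. When $a_c=-$, the agent $v_i$ announces $+$ if and only if $A$ holds and the negative set is alive at $i$. It is never indifferent.
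\end{lemma}

\begin{proof}
We use downward induction, starting from Lemma~\ref{lem:hub}. Let $i<m$, and suppose that $v_i$ sees $a_c=-$ and the set $Y\subseteq S_i$ of negative tokens. Let $F$ be the event that it observes.

Suppose that $v_{i+1}$ announces $-$. Then $F$ contains a scenario with negative set $Y$ in which all stars other than tokens are negative. So $\cost_-(F)\le|V_H|<W\le\cost_+(F)$, and $v_i$ announces $-$.

Suppose that $v_{i+1}$ announces $+$. Then $F$ is the union of the events $A_X$ over all $X$ that are alive at $i+1$ and satisfy $X\cap S_i=Y$. One such set is $Y$ itself, because it misses every $T_j$ with $j>i$. Thus $\cost_+(F)=W+|Y|$. By~\eqref{eq:cost}, $\cost_-(F)-W$ is not an integer, so (C1) applies. It shows that $v_i$ announces $-$ exactly when one of these sets $X$ satisfies
\[
|X|+|Y|\ge R+Z\,e(X).
\]
Since $Z=2|V_H|$, such an $X$ is independent. By Lemma~\ref{lem:sizes}, the inequality holds exactly when $X=B_i\cup T_i\cup T_{i+1}\cup Q'$ for a position $Q'$ of length $i+1$. This set meets no $T_j$ with $j>i+1$, so it is alive at $i+1$ if and only if $Q'$ is not winning. (For $i+1=m$, both statements are true.) Hence $v_i$ announces $-$ exactly when $Y=T_i\cup Q$ for a position $Q$ of length $i$ with an extension that is not winning. This says that $Q$ is winning, and completes the induction.
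\end{proof}

Put $\eta=e_We_{3m}\approx\tau^{W+3m}$.

\begin{corollary}[Chain LR]\label{cor:chain}
For $0\le i\le m$ we have $\err(v_i)=(1+o(1/N))\eta$. Moreover, $\err(v_0)<\err(v_1)$ if $\Phi$ is true, and $\err(v_0)=\err(v_1)$ if $\Phi$ is false.
\end{corollary}

\begin{proof}
By symmetry,
\[
\err(v_i)=P_+(a_c=-,\ a_{v_i}=-)+P_-(a_c=-,\ a_{v_i}=+).
\]
The second term is at most $P_-(A)\lesssim\tau^{W+3m+1/2}$. The event in the first term contains $\{a_c=a_u=-\}$, which has probability $\eta$. In each of its other scenarios, either a checker is negative, or the negative set contains a set $T_j\cup Q$ of size $4m-j\ge3m+1$. These scenarios cost at least $W+3m+1$, which proves the estimate.

If $\Phi$ is false, the empty position is not winning, so $v_0$ always copies $v_1$. If $\Phi$ is true, then on $A_{T_0}$ the agent $v_0$ strictly prefers to contradict $v_1$. It therefore does strictly better than by copying.
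\end{proof}

\subsection{Optimal Ordering}

\begin{lemma}[Ordering of the body]\label{lem:body}
Under an ordering that is not regular, the total error of the body exceeds its regular value by at least $10\eta$.
\end{lemma}

\begin{proof}
Call a body agent \emph{early} if it precedes one of its in-neighbors. Let $\mathcal M$ be the set of early agents with no early proper ancestor. It is nonempty, since the body is acyclic. A body agent that is neither in $\mathcal M$ nor a descendant of a member has its regular error. A descendant can improve by at most its regular error. So it suffices to prove, for each $v\in\mathcal M$, that
\begin{equation}\label{eq:loss}
\err_\sigma(v)-\err(v)\ge10\eta+\sum_{v'}\err(v'),
\end{equation}
where $v'$ ranges over the proper descendants of $v$ in the body. There are at most $N$ of these. The ancestors of $v$ behave as in a regular ordering, so $v$ has its regular inputs with at least one hidden.

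\emph{Centers.} By Lemma~\ref{lem:star}, a star of weight $w$ loses $\gtrsim\tau^w$. Every star other than $c$ has $w\le Z$, and the right side of~\eqref{eq:loss} is $\lesssim\tau^{Z+1}$. For $c$, and in all remaining cases, no descendant is a checker, so the right side is $\lesssim\tau^{W+3m}$. This settles $c$ as well.

\emph{Checkers.} By Lemma~\ref{lem:checker}, the loss is $\gtrsim\tau^{2Z+2}\ge\tau^W$.

\emph{The hub.} We apply (C2). If a checker is hidden, let $F$ be the event that $a_c=-$, $a_u=+$, and all other checkers announce $+$. By~\eqref{eq:A} and~\eqref{eq:fail}, both its costs are at most $W$. If $u$ is hidden, let $F=A\cup A'$. If $c$ is hidden, let $F\supseteq A'$ be the event that $a_u=-$ and all checkers announce $+$; it has $\cost_+(F)=3m$. In these two cases both costs are below $W+m$, by~\eqref{eq:A}. Thus $\err_\sigma(v)\gtrsim\tau^{W+m}$, while $\err(v)\lesssim\tau^{W+3m}$.

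\emph{Chain agents.} Let $v=v_i$. The star $c$ and all tokens are ancestors of the hub, and no proper ancestor of $v_i$ is early. So they all precede $v_{i+1}$, and $v_i$ can be early only by preceding $v_{i+1}$. It then sees only $c$ and tokens. The event that $a_c=-$ and all tokens are positive has costs $W$ and $|V_H|$. By (C2), $\err_\sigma(v)\gtrsim\tau^W$, while $\err(v)\lesssim\tau^{W+3m}$.
\end{proof}

\begin{lemma}[Ordering of the tail]\label{lem:tail}
For a regular ordering of $G_\Phi$ or $G^+_\Phi$, write the total error of $x,z,z_1,z_2$ as $(8(1-p)-\Gamma)\eta$.
\begin{enumerate}
\item[(a)] If $\Phi$ is true, some regular ordering has $\Gamma\ge3\kappa-o(1)$.
\item[(b)] If $\Phi$ is false and $x$ precedes $z$, then $\Gamma\le o(1)$.
\item[(c)] If $z$ precedes $x$, then $\Gamma\le2\kappa+o(1)$. In $G_\Phi^+$, some such ordering has $\Gamma\ge2\kappa-o(1)$.
\end{enumerate}
\end{lemma}

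\begin{proof}
The outputs are independent given $\theta$. By Corollary~\ref{cor:chain}, their errors $\eta_1,\eta_2$ are both $(1+o(1))\eta$. When they disagree, the likelihood ratio in favor of $r_1$ is
\[
\Lambda=\frac{(1-\eta_1)\eta_2}{\eta_1(1-\eta_2)}=1+o(1).
\]
We have $\Lambda>1$ if $\Phi$ is true, and $\Lambda=1$ otherwise. An observer who follows the outputs when they agree is misled by them with probability $o(\eta)$. Suppose that the observer has $j$ further independent signals to use when they disagree. Its optimal error is then $(2(1-p)+o(1))\eta$ for $j\in\{1,2\}$, and $(2(1-p)-2\kappa+o(1))\eta$ for $j=3$.

The announcement of $z$ is at least as accurate as a private signal, so a follower with one signal cannot do better than copy it. Hence $z_1$ and $z_2$ each have error at least that of $z$, with equality if they see $z$.

(a) Place $d,x,z,z_1,z_2$ after the body, in this order. The error of $x$ is $(2(1-p)+o(1))\eta$. When the outputs disagree, $x$ follows $s_x$ if $s_x=s_d$. Otherwise it follows $r_1$, because $\Lambda>1$. One strategy for $z$, when the outputs disagree, is to follow $r_2$ if $x$ did so and to follow $s_z$ otherwise. If $r_2$ is the wrong output, this errs with probability $(1-p)^2+(1-(1-p)^2)(1-p)$. If $r_1$ is the wrong output, it errs with probability $(1-p^2)(1-p)$. These two numbers sum to $2(1-p)-\kappa$. So each of $z,z_1,z_2$ has error at most $(2(1-p)-\kappa+o(1))\eta$.

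(b) The agent $x$ has at most the outputs and two signals. If it sees neither output, its error is $1-p$ and we are done. If it sees exactly one, it copies that output and conveys nothing else. If it sees both, it copies them when they agree. When they disagree, $\Lambda=1$ implies that its announcement is distributed as one fresh signal of accuracy $p$. So $z$ also has at most the outputs and two signals, and all four errors are at least $(2(1-p)-o(1))\eta$.

(c) Now $z$ has at most the outputs and $s_z$, and $x$ has at most the outputs and $s_z,s_d,s_x$. This gives the upper bound on $\Gamma$. In $G_\Phi^+$, place $d,z,x,z_1,z_2$ after the body. Then $z$ announces $s_z$ whenever the outputs disagree, so the bound is attained.
\end{proof}

\subsection{Picking the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Let $D$ be the sum of the regular errors of all leaves, centers and checkers, plus the error $1-p$ of $d$, plus $(2m+1+8(1-p))\eta$. This rational number can be computed in polynomial time. The body has $2m+1$ hubs and chain agents. So by Corollary~\ref{cor:chain}, a regular ordering has total error $D-(\Gamma+o(1))\eta$. By Lemma~\ref{lem:body}, every other ordering has total error greater than $D$.

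Put $t=D-\frac52\kappa\eta$. Lemma~\ref{lem:tail} gives
\[
\begin{aligned}
\Err^*(G_\Phi)&\le t-(\tfrac12\kappa-o(1))\eta&&\text{if $\Phi$ is true,}\\
\Err^*(G_\Phi)&\ge t+(\tfrac12\kappa-o(1))\eta&&\text{if $\Phi$ is false.}
\end{aligned}
\]
Lemma~\ref{lem:pad} with $\gamma=\kappa\eta/4$ now yields an acyclic graph whose optimal LR is at least $1-\eps$ exactly when $\Phi$ is true.

Next, consider an optimal ordering of $G_\Phi^+$. It is regular, since by (c) some ordering has total error below $D$. If $\Phi$ is true, then $x$ precedes $z$, by (a) and (c). If $\Phi$ is false, then $z$ precedes $x$, by (b) and (c). So a single optimal ordering decides $\Phi$.

It remains to prove membership in \PSPACE, for arbitrary rational $p,q,\eps$. Fix an ordering. To find the posterior of the $i$th agent on given inputs, enumerate $\theta$ and the signals and tie-breaking coins of the earlier agents. For each choice, compute their announcements one after another by recursive calls. Then sum the probabilities of the choices that are consistent with the given inputs. The recursion has depth at most $n$, and each level stores polynomially many bits. One more enumeration gives $\Err(G,\sigma)$ exactly, and we can try all orderings in the same space.
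\end{proof}

\section{Proof of $\mathsf{NP}^{\mathsf{PP}}$-completeness for Majority Dynamics}\label{sec:maj}

\begin{theorem}\label{thm:maj}
\netlearn{} with the rule $\mu^M$ is in \NPPP. For every fixed rational $q\in(0,1)$, $p\in(\frac12,1)$ and $\eps\in(0,1-p)$, it is \NPPP-hard, even on acyclic graphs.
\end{theorem}

Under $\mu^M$, whether an agent is wrong is a monotone function of the set of wrong signals. In particular, $q$ plays no role. An agent follows its signal unless the announcements against it outnumber those for it by at least two. This has four consequences.
\begin{itemize}
\item[(M1)] An agent that sees at most one other agent has error $1-p$.
\item[(M2)] An agent that sees two others is wrong with probability $0$, $1-p$ or $1$ when zero, one or two of them are wrong. If they err independently with probabilities $e,e'$, its error is
\[
\Psi(e,e')=(1-p)(e+e')+(2p-1)ee'.
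\]
\item[(M3)] An agent that sees three others is wrong whenever its signal and one of them are wrong.
\item[(M4)] An agent that sees four others is wrong only if at least two of them are wrong.
\end{itemize}

\textsc{E-Majsat} asks, for a Boolean formula $\varphi(\mathbf x,\mathbf y)$, whether some $\mathbf x$ makes $\varphi$ true for a majority of the $\mathbf y$. It is \NPPP-complete~\cite{LGM98}. Let $\#(\mathbf x)$ count the $\mathbf y$ that make $\varphi$ false. The question is then whether $\min_{\mathbf x}\#(\mathbf x)\le K$, for an explicit integer $0\le K\le2^{|\mathbf y|}$. In our network the ordering chooses $\mathbf x$, and one agent has error nearly proportional to $\#(\mathbf x)$.

\subsection{Adapted Graph Construction}

View $\varphi$ as a circuit with at least one gate and with fan-in at most two. Its \emph{wires} are the variables and the gate outputs. We define a new undirected graph $H$, whose vertices are partitioned into cliques called \emph{classes}. Each wire $\xi$ has a class $\{\xi^0,\xi^1\}$. Each gate has a class with one vertex for every assignment to the wires that it touches. Such an assignment is joined to $\xi^b$ if it gives $\xi$ the value $1-b$. A vertex is \emph{forbidden} if it is an assignment that violates its gate, or if it is $\xi^1$ for the output wire $\xi$.

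A \emph{transversal} is an independent set that meets every class. The transversals without forbidden vertices correspond bijectively to the pairs $(\mathbf x,\mathbf y)$ that make $\varphi$ false. Let $\nu\ge3$ be $|V_H|$ minus the number of classes. Every vertex cover has at least $\nu$ vertices, and those of size $\nu$ are the complements of transversals. Vertices in the same class have equal degrees, so every transversal meets the same number $s_0$ of edges.

\begin{definition}[Formula graph]
The acyclic graph $G_\varphi$ consists of the following.
\begin{enumerate}
\item A \emph{token}, which is a star of weight $1$, for each vertex of $H$.
\item Three kinds of \emph{testers}. For each edge of $H$, there is a tester whose in-neighbors are the tokens of its endpoints. For each forbidden vertex, there is a tester whose in-neighbors are its token and a private star of weight $2$. For each variable $\xi$ in $\mathbf x$, there is a tester called a \emph{selector}, whose in-neighbors are the tokens $\xi^0,\xi^1$ and a private star of weight $2$. Let $M$ be the number of testers, and $s_1$ the number of stars of weight $2$.
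\item \emph{Relays} $r_1,\dots,r_M$. The in-neighbors of $r_j$ are the $j$th tester and three private stars of weight $\nu-\frac12$.
\item \emph{Clocks} $h_2,\dots,h_M$ and $c_1,\dots,c_M$. With $h_1=r_1$, the in-neighbors of $h_j$ are $h_{j-1}$ and $r_j$. The in-neighbors of each $c_j$ are $h_M$ and $r_1$.
\item A \emph{judge}, whose in-neighbors are the $M$ testers and $c_1,\dots,c_M$.
\end{enumerate}
\end{definition}

In this section, an ordering is \emph{regular} if it satisfies three conditions. Each selector sees its private star and exactly one token. Each relay sees its tester. All centers, clocks and other testers see all their in-neighbors. A regular ordering $\sigma$ induces an assignment $\mathbf x(\sigma)$, in which $\xi$ has the value $b$ if its selector does not see $\xi^b$.

\subsection{Gadget Learning Rates \& Optimal Ordering}

Give each agent a \emph{target} error. It is $1-p$ for a leaf, $e_w$ for a center of weight $w$, $\Psi(e_1,e_1)$ for the tester of an edge, $\Psi(e_1,e_2)$ for any other tester, and $0$ for all remaining agents. Let $D$ be the sum of the targets.

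\begin{lemma}\label{lem:majreg}
Under every ordering, each agent has error at least its target. If $\sigma$ is not regular, then $\Err(G_\varphi,\sigma)-D\gtrsim\tau^{\nu-1/2}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:star}, a center has error at least its target, and exceeds it by $\gtrsim\tau^{\nu-1/2}$ if it misses a leaf. The centers err independently. By monotonicity, we may therefore bound the other errors from below by assuming that all centers are at their targets.

A tester or clock that sees at most one agent has error $1-p$. By (M2) and (M3), a selector that sees both tokens has error at least $(1-p)(2e_1-e_1^2)$. This exceeds its target $(1-p+o(1))e_1$ by $\gtrsim\tau$. In all other cases, (M2) gives a tester its target. Finally, a relay that misses its tester sees at most three stars, so by (M1)--(M3) its error is at least $(1-p)e_{\nu-1/2}$.
\end{proof}

Put
\[
\zeta=e_1^{\nu}\,(1-e_1)^{|V_H|-\nu}\,(1-e_2)^{s_1}\,(1-p)^{s_0+s_1+1}\approx\tau^\nu .
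\]

\begin{lemma}\label{lem:count}
Under a regular ordering $\sigma$, the event $\mathcal E$ that all testers and the signal of the judge are wrong has probability $(\#(\mathbf x(\sigma))+o(1))\zeta$.
\end{lemma}

\begin{proof}
By (M2), a wrong tester sees a wrong star. So on $\mathcal E$ the wrong tokens form a vertex cover of $H$. The probability that more than $\nu$ stars of weight $1$ or $2$ are wrong is $\lesssim\tau^{\nu+1}$, which is $o(\zeta)$.

On the rest of $\mathcal E$, all stars of weight $2$ are correct, and the correct tokens form a transversal. It avoids the forbidden vertices and the tokens seen by selectors. There are exactly $\#(\mathbf x(\sigma))$ such transversals. For each of them, exactly $s_0+s_1$ testers see one wrong star, and all other testers see two. By (M2), each transversal contributes exactly $\zeta$.
\end{proof}

\begin{lemma}[Optimal ordering]\label{lem:judge}
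Every regular ordering $\sigma$ has total error at least $D+(\#(\mathbf x(\sigma))-o(1))\zeta$. For every $\mathbf x$, some ordering has total error at most $D+(\#(\mathbf x)+o(1))\zeta$.
\end{lemma}

\begin{proof}
In a regular ordering, every tester precedes its relay, hence $h_M$, and hence every $c_j$. So the judge sees either none of the $c_j$ or all $M$ testers. In both cases it sees at least as many testers as clocks, so it is wrong on $\mathcal E$. Lemmas~\ref{lem:majreg} and~\ref{lem:count} give the lower bound.

Given $\mathbf x$, place the leaves first. Next place the stars of weight $2$ and, for each variable $\xi$ with value $b$ in $\mathbf x$, the token $\xi^{1-b}$. Then place the selectors, and finally all other agents in topological order. This ordering is regular and induces $\mathbf x$. Leaves, centers and testers attain their targets.

By (M4), each relay has error $\lesssim\tau\cdot\tau^{\nu-1/2}$. By (M2), a clock is wrong only if some relay is wrong. So the relays and clocks have total error $o(\zeta)$. Suppose that all $c_j$ are correct. Then the judge is correct if some tester is correct, and it follows its signal otherwise. Its error is thus at most $\Pr[\mathcal E]+o(\zeta)$.
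\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maj}]
Put $t=D+(K+\frac12)\zeta$, which can be computed in polynomial time. Since $K\le2^N$, Lemma~\ref{lem:majreg} shows that an ordering that is not regular has total error above $t+\zeta$. By Lemma~\ref{lem:judge}, $\Err^*(G_\varphi)\le t-(\frac12-o(1))\zeta$ if $\min_{\mathbf x}\#(\mathbf x)\le K$, and $\Err^*(G_\varphi)\ge t+(\frac12-o(1))\zeta$ otherwise. Lemma~\ref{lem:pad} with $\gamma=\zeta/4$ completes the reduction.

For membership, guess $\sigma$ and write $p=p_1/p_2$ with integers $p_1,p_2$. For a set $J$ of agents, let $\mathrm{wr}(J)$ be the number of wrong announcements when exactly the signals in $J$ are wrong. It is computable in polynomial time, so
\[
p_2^{\,n}\Err(G,\sigma)=\sum_J(p_2-p_1)^{|J|}\,p_1^{\,n-|J|}\,\mathrm{wr}(J)
\]
is a $\#\mathsf P$ function. One query to a $\mathsf{PP}$ oracle compares it with $p_2^{\,n}\eps n$.
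\end{proof}

\section{Approximating the Optimal LR}

The gaps in the two reductions above are exponentially small, so they do not imply the inapproximability theorem of~\cite{UWG25}. We extend that theorem separately, using a variant of its variable cell.

\begin{theorem}\label{thm:apx}
There is an absolute constant $\delta_0>0$ with the following property. For $q=\frac12$, every fixed $p\in(\frac12,1)$ and either rule, it is \NP-hard to approximate \netlearnopt{} within a factor $1-\delta_0(2p-1)\kappa^2$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Max Cut}, which is \NP-hard to approximate within some constant factor below $1$~\cite{Has01}. Let $H$ be an instance without isolated vertices. For each vertex $v$, create agents $v^0,v^1$ joined in both directions, and give each a private in-neighbor with no other edges. For each edge $uv$ and each $b\in\{0,1\}$, create an \emph{edge agent} with in-neighbors $u^b,v^b$. There are $n=4|V_H|+2|E_H|\le10|E_H|$ agents. An ordering $\sigma$ defines a cut of $H$, of size $\mathrm{cut}(\sigma)$, according to which of $v^0,v^1$ acts first.

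Write $f_0=f(0)$ and $f_1=f(1)$. Under either rule, the earlier of $v^0,v^1$ has error $f_0$. The later one has error $f_1$ if it sees its private in-neighbor, and $f_0$ otherwise. Agents that belong to different vertices of $H$ err independently.

Consider an edge agent whose in-neighbors have errors $e,e'$, and let $\lambda=p/(1-p)$. Since $(1-f_1)/f_1=\lambda^2\frac{3-2p}{1+2p}<\lambda^2$, each possible input has likelihood ratio in $[\lambda,\lambda^2)$. So if the agent sees both in-neighbors, it follows the majority under either rule and has error $\Psi(e,e')$. Seeing fewer does not help. This is clear for $\mu^B$, and for $\mu^M$ it follows from $\Psi(e,e')\le\Psi(f_0,f_0)=f_1<1-p$.

The function $\Psi$ is increasing in both arguments, and
\[
\Psi(f_0,f_0)+\Psi(f_1,f_1)-2\Psi(f_0,f_1)=(2p-1)\kappa^2 .
\]
Hence the total error is at least $C_H-(2p-1)\kappa^2\,\mathrm{cut}(\sigma)$, where
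\[
C_H=|V_H|(3f_0+f_1)+|E_H|\bigl(\Psi(f_0,f_0)+\Psi(f_1,f_1)\bigr).
\]
For any cut, equality holds when the private in-neighbors act first and the edge agents act last.

An ordering whose LR is within a factor $1-\delta_0(2p-1)\kappa^2$ of the optimum therefore gives a cut within $\delta_0n\le10\delta_0|E_H|$ of the maximum. The maximum is at least $|E_H|/2$, so this is a $(1-20\delta_0)$-approximation to \textsc{Max Cut}.
\end{proof}

\section{Conclusion}

\netlearn{} is \PSPACE-complete for Bayesian agents and \NPPP-complete for majority vote, even when the graph is acyclic and is the only input. Under majority vote, the difficulty comes from choosing an ordering and then counting outcomes. Bayesian agents also reason about one another's reasoning, and this nesting can simulate polynomially many quantifier alternations.

\subsection*{Future Work}

Our reductions rely on directed edges. They do not settle the conjecture of~\cite{LCLG24} that recognizing undirected networks with asymptotic truth learning is \NP-hard. We also do not know whether the Bayesian problem remains \PSPACE-hard with a constant or inverse-polynomial gap in the learning rate. The best polynomial-time approximation ratio is open under both rules.

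\begin{thebibliography}{99}
\bibitem{ASS21} I.~Arieli, F.~Sandomirskiy and R.~Smorodinsky. On social networks that support learning. In \emph{Proc.\ EC}, 95--96, 2021.
\bibitem{BAST20} G.~Bahar, I.~Arieli, R.~Smorodinsky and M.~Tennenholtz. Multi-issue social learning. \emph{Math.\ Soc.\ Sci.} 104:29--39, 2020.
\bibitem{Ban92} A.~V. Banerjee. A simple model of herd behavior. \emph{Q.\ J.\ Econ.} 107(3):797--817, 1992.
\bibitem{BHW92} S.~Bikhchandani, D.~Hirshleifer and I.~Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. \emph{J.\ Polit.\ Econ.} 100(5):992--1026, 1992.
\bibitem{GXG26} W.~Guo, E.~Xiong and J.~Gao. Robust sequential learning in random order networks. In \emph{Proc.\ AAMAS}, 2026. arXiv:2602.08953.
\bibitem{Has01} J.~H{\aa}stad. Some optimal inapproximability results. \emph{J.\ ACM} 48(4):798--859, 2001.
\bibitem{HJMR19} J.~H\k{a}z\l{}a, A.~Jadbabaie, E.~Mossel and M.~A. Rahimian. Reasoning in Bayesian opinion exchange networks is PSPACE-hard. In \emph{Proc.\ COLT}, 1614--1648, 2019.
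\bibitem{KG09} A.~Krause and C.~Guestrin. Optimal value of information in graphical models. \emph{J.\ Artif.\ Intell.\ Res.} 35:557--591, 2009.
\bibitem{LGM98} M.~L. Littman, J.~Goldsmith and M.~Mundhenk. The computational complexity of probabilistic planning. \emph{J.\ Artif.\ Intell.\ Res.} 9:1--36, 1998.
\bibitem{LCLG24} K.~Lu, J.~Chong, M.~Lu and J.~Gao. Enabling asymptotic truth learning in a social network. In \emph{Proc.\ WINE}, 2024. arXiv:2410.04317.
\bibitem{Sch78} T.~J. Schaefer. On the complexity of some two-person perfect-information games. \emph{J.\ Comput.\ Syst.\ Sci.} 16(2):185--225, 1978.
\bibitem{Sgr02} D.~Sgroi. Optimizing information in the herd: guinea pigs, profits, and welfare. \emph{Games Econ.\ Behav.} 39(1):137--166, 2002.
\bibitem{SM73} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{Proc.\ STOC}, 1--9, 1973.
\bibitem{Tod91} S.~Toda. PP is as hard as the polynomial-time hierarchy. \emph{SIAM J.\ Comput.} 20(5):865--877, 1991.
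\bibitem{UWG25} F.~\'Uradn\'ik, A.~Wang and J.~Gao. Maximizing truth learning in a social network is NP-hard. In \emph{Proc.\ AAMAS}, 2025. arXiv:2502.12704.
\end{thebibliography}

\appendix
\section{Stars and Padding}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
Two additional signals change a majority of $2k+1$ signals only if its margin is one and both oppose it. Hence
\[
\Delta_k:=f(k)-f(k+1)=(2p-1)\binom{2k+1}{k}\Bigl(\frac\rho4\Bigr)^{k+1},
\qquad
\frac{\Delta_{k+1}}{\Delta_k}=\frac{2k+3}{2k+4}\,\rho\in\bigl[\tfrac34\rho,\rho\bigr].
\]
Since $f(k)\to0$, we have $f(k)=\sum_{j\ge k}\Delta_j$, and the first claim follows.

A center that sees all its leaves announces the majority of $2k+1$ signals. A center that misses a leaf has at most $2k$ signals. Among $2k$ signals, the majority of the first $2k-1$ agrees with the overall majority unless there is a tie, so it is an optimal estimate. The error is therefore at least $f(k-1)\ge f(k)/\rho$.
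\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pad}]
Let $n'=C(n+\lceil\log_2(1/\gamma)\rceil^2)$ for a large integer $C=C(p,\eps)$. Write $\eps n'-t=J(1-p)+r$, where $J$ is an integer and $0\le r<1-p$. We build the added graph $G_0$ in three steps.
\begin{enumerate}
\item While $r>\gamma$, take the least $k$ with $f(k)\le r$, add a $k$-star, and subtract $f(k)$ from $r$. Here $k\ge1$, so Lemma~\ref{lem:star} gives $f(k)\ge\frac34\rho r$. This step thus adds $O(\log(1/\gamma))$ stars, each of size $O(\log(1/\gamma))$.
\item Add two $k$-stars, for the least $k$ with $f(k)\le\gamma/(2n')$.
\item Add isolated vertices until $G_0$ has exactly $J$ vertices without in-neighbors. Then add agents whose in-neighbors are the two centers from step 2, until $G'$ has $n'$ vertices.
\end{enumerate}
Step 3 is possible for large $C$. Indeed, $J=\frac{\eps}{1-p}n'-O(n)$ with $0<\frac\eps{1-p}<1$, while the stars have $O(\log^2(1/\gamma)+\log n')$ vertices in total.

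Under any ordering, the $J$ vertices without in-neighbors and the centers from step 1 have total error at least $\eps n'-t-\gamma$. Under a topological ordering, they have total error at most $\eps n'-t$, and every other agent of $G_0$ has error at most $\gamma/n'$. Hence $|\Err^*(G_0)-(\eps n'-t)|\le\gamma$. The lemma follows from $\Err^*(G')=\Err^*(G)+\Err^*(G_0)$.
\end{proof}

\end{document}
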